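\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand*{\cJ}{\mathcal{J}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cT}{\mathcal{T}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\tr}{\mathrm{tr}}
\newcommand*{\ci}{\mathrm{i}}
\newcommand*{\di}{\mathrm{d}}
\newcommand*{\re}{\mathrm{Re}\,}
\newcommand*{\ket}[1]{| #1 \rangle}
\newcommand*{\bra}[1]{\langle #1 |}
\newcommand*{\spr}[2]{\langle #1 | #2 \rangle}
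\newcommand*{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand*{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Universal recoverability does not characterize\\ small conditional mutual information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the conditional mutual information $I(A:C|B)$ of a quantum state is small, then $C$ can be reconstructed from $B$ by a universal recovery map, which depends on $\rho_{BC}$ only. The known converse loses a factor $\log\dim A$. When $B$ is classical, this loss disappears after a small perturbation of the state. We show that in general it does not. For all $\eps>0$ and $M<\infty$ we construct a finite-dimensional state, classical on $A$ and $C$, that is recovered with fidelity at least $1-\eps$ by \emph{every} universal recovery map, in both directions, and whose fidelity with \emph{every} state of conditional mutual information at most $M$ is at most $\eps$. The proof rests on a dimension-free inequality that bounds the conditional mutual information of one state from below by the min- and max-entropies of any state that overlaps with it. We also determine the worst-case price of universality up to an absolute constant. For states with $\dim A\leq d$ that some map recovers with infidelity at most $\eps$, the best infidelity that a map depending only on $\rho_{BC}$ can guarantee is of order $\min\{1,\sqrt{\eps}\log d\}$. In particular, the transpose map has no dimension-free guarantee relative to the fidelity of recovery, which answers a question of Sutter, Fawzi and Renner.
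\end{abstract}

\section{Introduction}

Let $A$, $B$ and $C$ be quantum systems. Throughout, all systems are finite-dimensional and $\log$ is the binary logarithm. One calls $\rho_{ABC}$ a \emph{Markov chain} when a channel acting on $B$ alone can make up for the loss of $C$, that is, when $\rho_{ABC}=\cR_{B\to BC}(\rho_{AB})$. By a theorem of Petz~\cite{Pet86,Pet03}, this happens precisely if the conditional mutual information
\begin{align}
I(A:C|B)_\rho := H(A|B)_\rho-H(A|BC)_\rho
\end{align}
vanishes. Each side of this equivalence has an approximate version, and we are concerned with how the two approximate versions are related.

One direction is well understood. Write $F(\rho,\sigma):=\norm{\sqrt\rho\sqrt\sigma}_1$ for the fidelity. Fawzi and Renner~\cite{FR15} proved that every state admits a channel with
\begin{align}\label{eq_FR}
F\bigl(\rho_{ABC},\cR_{B\to BC}(\rho_{AB})\bigr)\geq 2^{-\frac12 I(A:C|B)_\rho}\ .
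\end{align}
Sutter, Fawzi and Renner~\cite{SFR16} then showed that, given $\rho_{BC}$, a single channel satisfies~\eqref{eq_FR} for all systems $A$ and all extensions $\rho_{ABC}$. We call any channel with this property a \emph{universal recovery map} for $\rho_{BC}$. Universal recovery maps $\cR_{B\to AB}$ for $\rho_{AB}$ are defined by exchanging $A$ and $C$. An explicit universal map, an average of rotated versions of the transpose (or Petz) map, was found in~\cite{JRSWW18,SBT17}. Hence there are two implications, neither of which involves a dimension:
\begin{align}\label{eq_arrows}
\text{$I(A:C|B)$ is small}\ \Longrightarrow\ \text{every universal map recovers well}\ \Longrightarrow\ \text{some map recovers well}\ .
\end{align}

The goal set in~\cite{SFR16} is a \emph{characterization} of the states with small conditional mutual information, which requires going back along these arrows. The known converse~\cite{BSW15,FR15} uses the continuity of the conditional entropy~\cite{AF04} and carries a factor $\log\dim A$. It therefore says little if $A$ is macroscopic and the recovery error is a small constant. Some such loss is unavoidable for a simple reason. Mixing a small amount of a strongly correlated state into a Markov chain hardly affects recovery, but it can make $I(A:C|B)$ large. Such a state is, however, still close to a Markov chain. The meaningful question is thus the following.
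\begin{quote}
If a state is recovered well by universal recovery maps, must it be close to a state with small conditional mutual information, with bounds that do not depend on the dimensions?
\end{quote}
For classical $B$ the answer is yes, since the map of~\cite{JRSWW18} then outputs an exact Markov chain. For quantum $B$ one cannot expect closeness to an exact Markov chain~\cite{ILW08,CSW12}, but the examples which show this have small conditional mutual information themselves, so they leave the question open. Dimension-free upper bounds on $I(A:C|B)$ have been obtained by Sutter and Renner~\cite{SR18} and by Rubboli, Arqand and Wilde~\cite{RAW26}. They involve divergences that are not controlled by the fidelity, and they do not decide the question either.

The second arrow in~\eqref{eq_arrows} raises a question of its own. For pure $\rho_{ABC}$ the transpose map is nearly as good as the best recovery map, by the theorem of Barnum and Knill~\cite{BK02}. It was shown in~\cite[Appendix~F]{SFR16} that their inequality fails for mixed states, and it was left open whether a weaker guarantee survives. For the relative entropy in place of the fidelity, the transpose map is known to be far from optimal~\cite{SR18}.

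In this work we show that neither arrow can be reversed in a dimension-free way. Our main result answers the displayed question in the negative. There are states that all universal maps recover almost perfectly and that are almost orthogonal to all states of bounded conditional mutual information. To prove this we need a lower bound on $I(A:C|B)$ that survives large perturbations, which continuity estimates cannot provide, and we derive such a bound. For the second arrow we determine the worst-case loss up to a constant factor.

\section{Main result}\label{sec_main}

Let $h$ denote the binary entropy function.

\begin{theorem}\label{thm_main}
Let $1\leq r<n$ be integers and let $p=2^{-r}$. There is a state $\rho_{ABC}$, classical on $A$ and on $C$, with $\log\dim A=2n$ and $I(A:C|B)_\rho=pn$, that has the following properties.
\begin{enumerate}[(i)]
\item Every universal recovery map for $\rho_{BC}$ satisfies $F\bigl(\rho_{ABC},\cR_{B\to BC}(\rho_{AB})\bigr)\geq 1-2p$.
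\item Every universal recovery map for $\rho_{AB}$ satisfies $F\bigl(\rho_{ABC},\cR_{B\to AB}(\rho_{BC})\bigr)\geq 1-16h(p)$.
\item Every state $\tau_{ABC}$ satisfies
\begin{align}\label{eq_main}
I(A:C|B)_\tau\ \geq\ \frac{pn}{4}\,F(\tau,\rho)^2-7\ .
\end{align}
This remains true if $A$, $B$ and $C$ are first embedded into larger spaces.
\end{enumerate}
Both $\log\dim B$ and $\log\dim C$ are at most $(n+r)(n+1)^r$.
\end{theorem}

\begin{remark}\label{rmk_limit}
Given $\eps>0$ and $M<\infty$, choose first $r$ and then $n$ large. The fidelities in (i) and (ii) are then at least $1-\eps$, while every $\tau$ with $I(A:C|B)_\tau\leq M$ has $F(\tau,\rho)\leq\eps$. For fixed $r$ and fixed positive fidelity, the bound~\eqref{eq_main} is linear in $\log\dim A$. The logarithm in the known converse therefore cannot be replaced by a more slowly growing function, even if one assumes universal recoverability and allows the state to be perturbed.
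\end{remark}

\begin{example}\label{ex_state}
The states of Theorem~\ref{thm_main} are explicit. Let $V=\mathbb F_2^n$ and $m=2^n$. Let $\cX$ be the additive group of maps $x:V\to V$ whose coordinates are polynomials of degree at most $r$, and let $\cJ$ be the set of affine subspaces of $V$ of codimension $r$. For $x\in\cX$ and $J\in\cJ$ let
\begin{align}
b(x,J):=\bigl(J,\,x|_{V\setminus J}\bigr)
\end{align}
be the table of $x$ with the entries in $J$ erased. The distinct tables label an orthonormal basis of $B$. Number the elements of $\cJ$ by the cyclic group of order $|\cJ|$, and let $\chi_k$ be the characters of that group. The system $C$ holds a pair $c=(x,k)$, the system $A$ holds an element of $V\times V$, and
\begin{align}\label{eq_state}
\rho_{ABC}:=\E_{v,c}\ \proj{v,x(v)}_A\otimes\proj{\theta_c}_B\otimes\proj{c}_C\ ,\qquad
\ket{\theta_c}:=\frac1{\sqrt{|\cJ|}}\sum_{J\in\cJ}\chi_k(J)\,\ket{b(x,J)}\ .
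\end{align}
Here and below, $\E$ denotes a uniform average. So $C$ knows a table, $A$ knows one random entry of it, and $B$ holds the table with a fraction $p$ of its entries erased in superposition.

The mechanism is as follows. With probability $p$ the position $v$ is erased, and then $C$ has $n$ bits of information about $A$ that $B$ lacks. If $J$ were classical we could simply discard this event. But removing the terms with $v\in J$ from $\ket{\theta_c}$ moves this vector in a direction that depends on $v$. A holder of $B$ and $C$ then learns $v$ with probability about $p$, which again amounts to $n$ bits. Part (iii) says that no perturbation avoids both leaks.
\end{example}

\begin{remark}\label{rmk_flag}
The state~\eqref{eq_state} resembles a Markov chain in two further ways. Write $A=\hat A\otimes A_0$, where $\hat A$ holds $v$ and $A_0$ holds $x(v)$. Then
\begin{align}\label{eq_flag}
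\rho_{ABC}=\E_v\ \proj{v}_{\hat A}\otimes\rho^v_{A_0BC}\ ,
\end{align}
where the states $\rho^v$ share their marginal on $B\otimes C$ and each has fidelity $\sqrt{1-p}$ with an exact Markov chain. Moreover, for all $t\in\R$ and $z=\frac12+\ci t$,
\begin{align}\label{eq_modular}
\bigl\lVert\rho_{ABC}^z-\rho_{BC}^z\,\rho_B^{-z}\,\rho_{AB}^z\bigr\rVert_2^2\leq 4p\ .
\end{align}
\end{remark}

The proof of universality in~\cite{SFR16} rests on the fact that $I(A:C|B)$ is affine under mixtures of the form~\eqref{eq_flag}. Remark~\ref{rmk_flag} shows that no robust test with a property of this kind can certify closeness to small conditional mutual information, whether or not it involves recovery maps.

\begin{corollary}\label{cor_nogo}
Let $\Delta$ be a real function on tripartite states of all dimensions such that
\begin{enumerate}
\item $\Delta(\rho)\leq g(1-F(\rho,\mu))$ for every Markov chain $\mu$, where $g$ is a fixed non-decreasing function with $g(\delta)\to0$ as $\delta\to0$;
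\item $\Delta(\E_v\proj v_{\hat A}\otimes\rho^v)\leq\max_v\Delta(\rho^v)$ whenever the $\rho^v$ share their marginal on $B\otimes C$.
\end{enumerate}
Then for all $\eps>0$ and $M<\infty$ there is a state $\rho$ with $\Delta(\rho)\leq\eps$ such that $F(\tau,\rho)\leq\eps$ whenever $I(A:C|B)_\tau\leq M$.
\end{corollary}

Part (iii) of Theorem~\ref{thm_main} follows from a general inequality. Recall~\cite{KRS09} that $2^{-H_{\min}(A|B)_\phi}$ is the least $\lambda$ such that $\phi_{AB}\leq\lambda\,\id_A\otimes\sigma_B$ for some state $\sigma_B$, and that $2^{H_{\max}(A|B)_\phi}=\max_{\sigma_B}F(\phi_{AB},\id_A\otimes\sigma_B)^2$. We define
\begin{align}
G(\phi):=H_{\min}(A|B)_\phi-H_{\max}(A|BC)_\phi\ .
\end{align}

\begin{theorem}\label{thm_overlap}
For any two states $\tau_{ABC}$ and $\phi_{ABC}$, with $F:=F(\tau,\phi)$,
\begin{align}\label{eq_overlap}
I(A:C|B)_\tau\ \geq\ \frac1{\ln2}\int_{\R}\Bigl(F-2^{-G(\phi)/4}\cosh\frac u2\Bigr)_+^2\,\di u\ \geq\ F^2\,G(\phi)-6F\ ,
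\end{align}
where $(y)_+:=\max\{y,0\}$.
\end{theorem}

\begin{remark}\label{rmk_flat}
Call $\phi$ \emph{flat} if $\phi_{ABC}$, $\phi_{AB}$, $\phi_{BC}$ and $\phi_B$ are multiples of projectors. In that case $\phi_{AB}\leq2^{-H(A|B)}\,\id_A\otimes\phi_B$, and Lemma~\ref{lem_fid}(b) gives $F(\phi,\id_A\otimes\sigma_{BC})^2\leq2^{H(A|BC)}$. Since $H_{\min}\leq H\leq H_{\max}$, it follows that $G(\phi)=I(A:C|B)_\phi$. Now mix a flat $\phi$, with weight $F^2$, with a product state whose support on $B$ is orthogonal to that of $\phi$. The mixture has fidelity $F$ with $\phi$ and conditional mutual information $F^2G(\phi)$. So the last bound in~\eqref{eq_overlap} is tight up to its additive term, for every $F$.
\end{remark}

We turn to the second arrow in~\eqref{eq_arrows}. Let $F(A;C|B)_\rho:=\max_\cR F(\rho_{ABC},\cR_{B\to BC}(\rho_{AB}))$ be the fidelity of recovery~\cite{SW15}. We define the \emph{price of universality} as
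\begin{align}
\Lambda(\eps,d):=\sup_{\rho_{BC}}\ \inf_{\cR_{B\to BC}}\ \sup_{\rho_{ABC}}\ \Bigl(1-F\bigl(\rho_{ABC},\cR_{B\to BC}(\rho_{AB})\bigr)\Bigr)\ ,
\end{align}
where the inner supremum is over the extensions of $\rho_{BC}$ with $\dim A\leq d$ and $F(A;C|B)_\rho\geq1-\eps$. The dimensions of $B$ and $C$ are not restricted.

\begin{theorem}\label{thm_price}
For all $d\geq2$ and $\eps\in(0,1]$,
\begin{align}\label{eq_price}
\tfrac1{16}\min\{1,\sqrt\eps\log d\}\ \leq\ \Lambda(\eps,d)\ \leq\ \min\{1,3\sqrt\eps\log d\}\ .
\end{align}
Every universal recovery map achieves the upper bound. The lower bound holds for classical states, even if $\cR$ may also depend on $\rho_{AB}$. Furthermore, for every $q\geq2$ and $\eps>0$ there are $q$ mutually orthogonal classical states, with equal marginals on $A\otimes B$ and equal marginals on $B\otimes C$, that all have $F(A;C|B)\geq1-\eps$.
\end{theorem}

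\begin{remark}
By the last statement, any map that depends only on the two marginals, such as the transpose map, can have fidelity at most $q^{-1/2}$ on a state whose fidelity of recovery is arbitrarily close to one. By~\eqref{eq_price} with $d=2$ and $\eps\to0$, no fixed power of $F(A;C|B)$ bounds the fidelity of such a map from below, even when $A$ is a single classical bit. This settles the question in~\cite[Appendix~F]{SFR16} as far as dimension-free guarantees are concerned.
\end{remark}

After some applications in Section~\ref{sec_app}, we prove Theorem~\ref{thm_overlap} in Section~\ref{sec_overlap}. Section~\ref{sec_proofmain} contains the proofs of Theorem~\ref{thm_main}, Remark~\ref{rmk_flag} and Corollary~\ref{cor_nogo}. Section~\ref{sec_price}, which can be read independently, proves Theorem~\ref{thm_price}.

\section{Applications}\label{sec_app}

The usual way to make an entropic quantity insensitive to small errors is to smooth it. For $\delta\in[0,1)$ let $I^\delta(A:C|B)_\rho$ be the minimum of $I(A:C|B)_\tau$ over the states with $F(\tau,\rho)\geq1-\delta$. Many uses of the conditional mutual information rely on the chain rule, and our example shows that smoothing destroys it. By Theorem~\ref{thm_main} and Remark~\ref{rmk_flag},
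\begin{align}
I(\hat A:C|B)_\rho=0\ ,\qquad I^{p}(A_0:C|B\hat A)_\rho=0\ ,\qquad I^\delta(\hat AA_0:C|B)_\rho\geq\frac{pn}4(1-\delta)^2-7\ .
\end{align}
The last quantity diverges with $n$, however small $p$ is and however close $\delta$ is to one.

Our results also bear on the application to topological order in~\cite{SFR16}. There one considers orthogonal states with equal marginals on $A\otimes B$ and on $B\otimes C$. A universal recovery map has the same output on all of them, so at most one can have small conditional mutual information. The last part of Theorem~\ref{thm_price} shows that this argument cannot be run through the fidelity of recovery, because all members of such a family may be almost perfectly recoverable.

Theorem~\ref{thm_overlap} gives a stability statement in the same setting. Let $\phi$ be a stabilizer state, and let the regions be such that $I(A:C|B)_\phi=2\gamma$, with $\gamma$ the topological entanglement entropy. Stabilizer states are flat. Hence every $\tau$ with $F(\tau,\phi)>2^{-\gamma/2}$ has $I(A:C|B)_\tau$ bounded from below by a positive number that depends on $\gamma$ and on this fidelity only. The perturbation need not shrink with the size of the regions.

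Finally, the construction yields states whose min-entropies on $A\otimes B$ and on $B\otimes C$ cannot be smoothed at the same time. This is explained in Appendix~\ref{app_smooth}.

\section{Proof of Theorem~\ref{thm_overlap}}\label{sec_overlap}

Both sides of~\eqref{eq_overlap} are continuous in $\tau$, so we may assume that $\tau_{ABC}$ is invertible. Let $D$ be a copy of $A\otimes B\otimes C$. By Uhlmann's theorem there are purifications $\ket\tau$ and $\ket\phi$ on $A\otimes B\otimes C\otimes D$ with $\spr\phi\tau=F$. The marginals $\tau_B$, $\tau_{BC}$ and $\tau_D$ are invertible.

We split the identity into three non-negative operators that depend on $\tau$ and on a scale $s$. The expectation of the first one integrates to $I(A:C|B)_\tau$. The other two have small matrix elements between $\ket\phi$ and $\ket\tau$ over a range of scales of logarithmic length about $G(\phi)$. Over that range the first one must carry the overlap.

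\subsection*{Step 1: A resolution of the identity}

On $B\otimes C\otimes D$ define
\begin{align}
U:=\tau_{BC}^{-1}\otimes\tau_D\qquad\text{and}\qquad W:=\tau_B^{-1}\otimes\tau_{CD}\ .
\end{align}
An inequality of Lin, Kim and Hsieh~\cite{LKH23}, reproduced as Lemma~\ref{lem_LKH}, states that $W\leq U$. As in Petz's proof of data processing~\cite{Pet03}, we pass to resolvents. For $s>0$ the operator
\begin{align}
Z_s:=s(W+s)^{-1}-s(U+s)^{-1}
\end{align}
satisfies $0\leq Z_s\leq\id$, and
\begin{align}\label{eq_resolution}
\id=Z_s+s(U+s)^{-1}+W(W+s)^{-1}\ .
\end{align}
The vector $\ket\tau$ lies in the support of $\id_A\otimes W$. Since it is pure, $\bra\tau\log U\ket\tau=H(BC)-H(D)=-H(A|BC)$ and $\bra\tau\log W\ket\tau=H(B)-H(CD)=-H(A|B)$. The formula $\ln y=\int_0^\infty\bigl((1+s)^{-1}-(y+s)^{-1}\bigr)\di s$ therefore gives
\begin{align}\label{eq_layer}
I(A:C|B)_\tau=\frac1{\ln2}\int_0^\infty\bra\tau Z_s\ket\tau\,\frac{\di s}s\ .
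\end{align}

\subsection*{Step 2: The two remaining terms}

Let $z=\frac12+\ci t$ with $t\in\R$, and put $0^z=0$. The vector $\tau_D^{-z}\ket\tau$ has marginal $\id_D$ on $D$, so its marginal on $A\otimes B\otimes C$ is a projector. Hence the marginal of $U^{-z}\ket\tau=\tau_{BC}^z\tau_D^{-z}\ket\tau$ on $A\otimes B\otimes C$ is at most $\id_A\otimes\tau_{BC}$. By Uhlmann's theorem and Lemma~\ref{lem_fid}(a),
\begin{align}\label{eq_Ubound}
|\bra\phi U^{-z}\ket\tau|\leq F(\phi_{ABC},\id_A\otimes\tau_{BC})\leq2^{\frac12H_{\max}(A|BC)_\phi}=:\alpha\ .
\end{align}
Exchanging $B$ and $D$ in this argument gives
\begin{align}\label{eq_Wbound}
|\bra\phi W^{z}\ket\tau|\leq F(\phi_{ACD},\id_A\otimes\tau_{CD})\leq2^{\frac12H_{\max}(A|CD)_\phi}=2^{-\frac12H_{\min}(A|B)_\phi}=:\beta\ ,
\end{align}
where we used the duality $H_{\max}(A|CD)=-H_{\min}(A|B)$ for pure states~\cite{KRS09}.

The Fourier transform $\int_\R e^{\ci tu}(\cosh\pi t)^{-1}\di t=(\cosh\frac u2)^{-1}$ shows that, for $y\geq0$,
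\begin{align}
\frac y{1+y}=\int_\R\frac{y^{\frac12+\ci t}}{2\cosh\pi t}\,\di t\ .
\end{align}
The weight in this integral has total mass $\frac12$. We substitute $sU^{-1}$ and $W/s$ for $y$ and use~\eqref{eq_Ubound} and~\eqref{eq_Wbound} to obtain
\begin{align}\label{eq_twoterms}
|\bra\phi s(U+s)^{-1}\ket\tau|\leq\frac{\alpha\sqrt s}2\qquad\text{and}\qquad|\bra\phi W(W+s)^{-1}\ket\tau|\leq\frac\beta{2\sqrt s}\ .
\end{align}

\subsection*{Step 3: Integration over the scale}

Because $0\leq Z_s\leq\id$, the Cauchy--Schwarz inequality gives $|\bra\phi Z_s\ket\tau|^2\leq\bra\tau Z_s\ket\tau$. Write $G=G(\phi)$ and $s=(\beta/\alpha)e^u$, and note that $\alpha\beta=2^{-G/2}$. The matrix element of~\eqref{eq_resolution} between $\ket\phi$ and $\ket\tau$, together with~\eqref{eq_twoterms}, yields
\begin{align}
F\leq\bra\tau Z_s\ket\tau^{\frac12}+2^{-G/4}\cosh\frac u2\ .
\end{align}
Inserting this into~\eqref{eq_layer} proves the first inequality in~\eqref{eq_overlap}.

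The second inequality is trivial for $G\leq0$. For $G>0$ we restrict the integral to $|u|\leq\frac12G\ln2$ and use $(F-y)_+^2\geq F^2-2Fy$. The integral of $2^{-G/4}\cosh\frac u2$ over this interval equals $2-2^{1-G/2}\leq2$. We are left with $F^2G-4F/\ln2\geq F^2G-6F$. \qed

\section{Proof of Theorem~\ref{thm_main}}\label{sec_proofmain}

We use the notation of Example~\ref{ex_state}. Theorem~\ref{thm_overlap} is of no use with $\phi=\rho$, because the large conditional mutual information of $\rho$ comes from an unlikely event. The point of the construction is that a purification of $\rho$ is a \emph{linear combination} of two nearly parallel vectors, each of which has large $G$. Overlaps are linear, so this suffices.

\subsection*{Step 1: A family of states}

We need two properties of $\cX$ and $\cJ$.
\begin{enumerate}
\item[(P1)] Every $J\in\cJ$ has $pm$ points. The affine group preserves $\cJ$ and acts doubly transitively on $V$. Hence each point lies in a fraction $p$ of the sets $J$, and all pairs of distinct points lie in equally many of them.
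\item[(P2)] The indicator $1_J$ is a product of $r$ affine functions. For $y\in V$ the map $x\mapsto x+1_Jy$ thus permutes $\cX$ and fixes $b(x,J)$. Hence, for uniform $x$ and $v\in J$, the value $x(v)$ is uniform and independent of $b(x,J)$.
\end{enumerate}
Low-degree polynomials serve only to keep $B$ and $C$ small. This use of the minimum-weight words of a Reed--Muller code is borrowed from the short code of Barak et al.~\cite{BGHMRS15}. The dimension bounds in the theorem follow from $\dim B\leq\dim C=|\cX||\cJ|$, $\log|\cX|\leq n(n+1)^r$ and $\log|\cJ|\leq r(n+1)$.

Consider the following functions of $(v,J)$:
\begin{align}
f_0:=1\ ,\qquad f_1:=\frac{1_J(v)}{\sqrt p}\ ,\qquad f_2:=\frac{1_J(v)-p}{\sqrt{p(1-p)}}\ ,\qquad f_3:=\frac{1-1_J(v)}{\sqrt{1-p}}\ .
\end{align}
By (P1), each satisfies $\E_Jf_j^2=1$ for all $v$ and $\E_vf_j^2=1$ for all $J$. We define the unit vectors
\begin{align}
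\ket{\theta^j_{v,c}}&:=\frac1{\sqrt{|\cJ|}}\sum_Jf_j(v,J)\,\chi_k(J)\,\ket{b(x,J)}\ ,\\
\ket{\phi^j}&:=\frac1{\sqrt{m\dim C}}\sum_{v,c}\ket{v,x(v)}_A\,\ket{\theta^j_{v,c}}_B\,\ket c_C\,\ket{v,c}_D\ .
\end{align}
Let $\phi^j$ be the marginal of $\ket{\phi^j}$ on $A\otimes B\otimes C$, so that $\phi^0=\rho$. The vector $\ket{\phi^j}$ depends linearly on $f_j$, and therefore
\begin{align}\label{eq_linear}
\sqrt p\,\ket{\phi^0}=\ket{\phi^1}-\sqrt{1-p}\,\ket{\phi^2}\ .
\end{align}

Averaging over $k$ removes all terms that are off-diagonal in $J$, so $\phi^j_{AB}$ is classical. Its marginal on $B$ is uniform, since restriction to $V\setminus J$ is a homomorphism whose image has the same size for all $J$. For $j=0$, by (P2), the probability of $a=(v,y)$ given $b=b(x,J)$ is
\begin{align}\label{eq_cond}
P(a|b)=\begin{cases}m^{-2}&\text{if $v\in J$}\ ,\\ m^{-1}&\text{if $v\notin J$ and $y=x(v)$}\ ,\\0&\text{otherwise}\ .\end{cases}
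\end{align}
For general $j$ it is $f_j(v,J)^2P(a|b)$. In particular $H(A|B)_\rho=n+pn$. In $\rho$ the system $B$ is in a pure state determined by $c$, so $H(A|BC)_\rho=H(A|C)_\rho=n$. This shows that $I(A:C|B)_\rho=pn$.

\subsection*{Step 2: Distance from the states of small conditional mutual information}

The largest conditional probability in $\phi^1_{AB}$ is $1/(pm^2)$. In $\phi^2_{AB}$ it is $\max\{\frac{1-p}{pm^2},\frac p{(1-p)m}\}$, which is at most $1/m$ because $pm\geq1$ and $p\leq\frac12$. Thus
\begin{align}\label{eq_hmin}
H_{\min}(A|B)_{\phi^1}\geq\log(pm^2)\qquad\text{and}\qquad H_{\min}(A|B)_{\phi^2}\geq\log m\ .
\end{align}
Let $\Pi^j$ be the projector onto the support of $\phi^j$. Then $\tr_A\Pi^j=\sum_c\bigl(\sum_v\proj{\theta^j_{v,c}}\bigr)\otimes\proj c$. The operator norm of each block equals that of the Gram matrix $\Gamma^j_{vv'}:=\E_Jf_j(v,J)f_j(v',J)$. By Lemma~\ref{lem_fid}(b),
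\begin{align}\label{eq_hmax}
2^{H_{\max}(A|BC)_{\phi^j}}\leq\max_{\sigma_{BC}}\tr\bigl(\Pi^j(\id_A\otimes\sigma_{BC})\bigr)=\norm{\Gamma^j}\ .
\end{align}
We compute these norms from (P1). The matrix $\Gamma^1$ has non-negative entries and row sums $pm$, so $\norm{\Gamma^1}=pm$. The matrix $\Gamma^2$ has unit diagonal, equal off-diagonal entries and row sums zero, so $\norm{\Gamma^2}=m/(m-1)$. Together with~\eqref{eq_hmin} and~\eqref{eq_hmax} this gives
\begin{align}
G(\phi^1)\geq n\qquad\text{and}\qquad G(\phi^2)\geq\log(m-1)\geq n-1\ .
\end{align}

Now let $\tau$ be any state. By~\eqref{eq_linear} and Lemma~\ref{lem_fid}(c), $\sqrt p\,F(\tau,\rho)\leq F(\tau,\phi^1)+F(\tau,\phi^2)$. So $F(\tau,\phi^j)^2\geq\frac p4F(\tau,\rho)^2$ for $j=1$ or for $j=2$. Theorem~\ref{thm_overlap}, applied to this $\phi^j$, yields
\begin{align}
I(A:C|B)_\tau\geq\frac p4F(\tau,\rho)^2(n-1)-6\ ,
\end{align}
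which implies~\eqref{eq_main}. The estimates~\eqref{eq_hmin} and~\eqref{eq_hmax} are unaffected by embedding the systems into larger ones. This proves (iii).

\subsection*{Step 3: Recovery of $C$}

Let $\cR$ be a universal recovery map for $\rho_{BC}$. Applied to $\rho$ itself, \eqref{eq_FR} is too weak. We instead test $\cR$ on other extensions of $\rho_{BC}$. The extension with trivial $A$ shows that $\cR(\rho_B)=\rho_{BC}$, as observed in~\cite{SFR16}.

Measure $A$ and $C$ in the state $\cR(\rho_{AB})$, call the outcomes $(v,y)$ and $(x',k')$, and let $\xi:=\Pr[x'(v)\neq y]$. Let $\rho'_{A'BC}$ be obtained from $\rho$ by replacing $(v,y)$ with $(v,w,w\cdot y)$, where $w\in V$ is uniform and independent of everything else. The bit $w\cdot y$ is determined by $(v,w,c)$, and it is determined by $(v,w,b)$ unless $v\in J$. Hence $I(A':C|B)_{\rho'}\leq p$. The event that this bit equals $w\cdot x'(v)$ is certain in $\rho'$ and has probability $1-\xi/2$ in $\cR(\rho'_{A'B})$. Universality therefore gives
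\begin{align}
1-\frac\xi2\geq F\bigl(\rho'_{A'BC},\cR(\rho'_{A'B})\bigr)^2\geq2^{-p}\geq1-p\ ,
\end{align}
that is, $\xi\leq2p$.

Write $\cR(\rho_{AB})=\sum_a\proj a\otimes\omega_a$. For $a=(v,y)$ let $Q_a$ be the projector on $C$ onto the values with $x'(v)=y$. It commutes with $\rho_{BC}$, and $\rho_{ABC}=\sum_a\proj a\otimes\frac1mQ_a\rho_{BC}$. Since $v$ is independent of $B$, we have $\sum_y\omega_{(v,y)}=\frac1m\cR(\rho_B)=\frac1m\rho_{BC}$. Hence $Q_a\omega_aQ_a\leq\frac1mQ_a\rho_{BC}$. By Lemma~\ref{lem_fid}(a) and (b),
\begin{align}
F\bigl(\rho_{ABC},\cR(\rho_{AB})\bigr)=\sum_aF\bigl(\tfrac1mQ_a\rho_{BC},\,Q_a\omega_aQ_a\bigr)\geq\sum_a\tr(Q_a\omega_a)=1-\xi\ .
\end{align}
This proves (i).

\subsection*{Step 4: Recovery of $A$}

Let $\cR$ now be a universal recovery map for $\rho_{AB}$, and put $P_b:=\sum_aP(a|b)\proj a$. Extending $\rho_{AB}$ by a classical copy of $b$ gives a Markov chain, so $\cR(\proj b)=P_b\otimes\proj b$ for all $b$. A Stinespring isometry of $\cR$ therefore has the form
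\begin{align}\label{eq_stine}
\ket b\mapsto\ket{\eta_b}_{AE}\ket b\ ,
\end{align}
where $\ket{\eta_b}$ purifies $P_b$. We may assume $\dim E\geq\dim A$. The channel $\tr_A\circ\cR$ multiplies $\ket b\!\bra{b'}$ by $\kappa:=\spr{\eta_{b'}}{\eta_b}$. We first show that $\kappa$ is typically close to one when $b$ and $b'$ come from the same $x$.

Let $\cT_{B\to AB}$ be the transpose map, with Kraus operators $\ket a\otimes\sum_b\sqrt{P(a|b)}\,\proj b$. It sends $\rho_B$ to $\rho_{AB}$, and $\tr_A\circ\cT$ multiplies $\ket b\!\bra{b'}$ by $\lambda:=\sum_a\sqrt{P(a|b)P(a|b')}$. Let $c'=(x,J,J',\pm)$ be uniform subject to $J\neq J'$, and set $b=b(x,J)$ and $b'=b(x,J')$. Counting the positions outside $J\cup J'$ in~\eqref{eq_cond} gives $1-2p\leq\lambda\leq1$. Define
\begin{align}
\ket{\vartheta_{c'}}:=\frac{\ket b\pm\ket{b'}}{\sqrt2}\qquad\text{and}\qquad\sigma_{ABC'}:=\E_{c'}\ \cT\bigl(\proj{\vartheta_{c'}}\bigr)\otimes\proj{c'}\ .
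\end{align}
The states $\proj{\vartheta_{c'}}$ average to $\rho_B$, so $\sigma$ extends $\rho_{AB}$. By data processing, $I(AB:C')_\sigma\leq H(B)_\rho$. Given $c'$, the state of $B$ in $\sigma$ has eigenvalues $(1\pm\lambda)/2$, so $I(B:C')_\sigma\geq H(B)_\rho-h(p)$. Hence $I(A:C'|B)_\sigma\leq h(p)$.

Consider the test of whether $B$ is in the state $\ket{\vartheta_{c'}}$. In $\sigma$ it fails with probability $\pi_0=\frac12\E_{c'}(1-\lambda)\leq p$. In $\cR(\sigma_{BC'})$ it fails with probability
\begin{align}
\pi_1=\tfrac12\E_{c'}(1-\lambda\,\re\kappa)\geq\tfrac14\E_{c'}(1-\re\kappa)\ ,
\end{align}
where we used $0\leq\lambda\leq1$ and $|\kappa|\leq1$. Monotonicity of the fidelity and universality give
\begin{align}
(\sqrt{\pi_1}-\sqrt{\pi_0})^2\leq2-2F\bigl(\sigma_{ABC'},\cR(\sigma_{BC'})\bigr)\leq h(p)\ln2\ .
\end{align}
Since $p\leq h(p)/2$, we get $\pi_1\leq(2^{-1/2}+\sqrt{\ln2})^2h(p)\leq\frac52h(p)$, and so $\E_{c'}(1-\re\kappa)\leq10h(p)$.

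Put $\bar\eta_x:=\E_J\eta_{b(x,J)}$ and $\delta_x:=1-\norm{\bar\eta_x}^2$. Then $\delta_x$ is the average of $1-\re\kappa$ over all pairs $(J,J')$, where the pairs with $J=J'$ contribute zero. Thus
\begin{align}\label{eq_deltax}
\E_x\delta_x\leq10h(p)\ .
\end{align}

Fix $c=(x,k)$. In $\rho$, the state of $A\otimes B$ given $c$ is $P_x\otimes\proj{\theta_c}$ with $P_x:=\E_v\proj{v,x(v)}$. As $\E_J\norm{\eta_{b(x,J)}-\bar\eta_x}^2=\delta_x$, some $b=b(x,J)$ has $\norm{\eta_b-\bar\eta_x}^2\leq\delta_x$. By~\eqref{eq_cond}, $F(P_x,P_b)\geq1-p$, so $P_x$ has a purification $\zeta$ on $A\otimes E$ with $\norm{\zeta-\eta_b}^2\leq2p$. Therefore $\norm{\zeta-\bar\eta_x}^2\leq4p+2\delta_x$. The overlap of $\ket\zeta\ket{\theta_c}$ with the image of $\ket{\theta_c}$ under~\eqref{eq_stine} is $\spr\zeta{\bar\eta_x}$, and hence
\begin{align}
F\bigl(P_x\otimes\proj{\theta_c},\,\cR(\proj{\theta_c})\bigr)\geq\re\spr\zeta{\bar\eta_x}=\tfrac12\bigl(2-\delta_x-\norm{\zeta-\bar\eta_x}^2\bigr)\geq1-2p-\tfrac32\delta_x\ .
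\end{align}
The average of the left-hand side over $c$ is $F(\rho_{ABC},\cR(\rho_{BC}))$. With~\eqref{eq_deltax} and $2p\leq h(p)$ we obtain (ii). This completes the proof of Theorem~\ref{thm_main}. \qed

\subsection*{Step 5: Remark~\ref{rmk_flag} and Corollary~\ref{cor_nogo}}

Conditioning $\phi^0$ and $\phi^3$ on $v$ defines states $\rho^v$ and $\mu^v$ on $A_0\otimes B\otimes C$. Clearly $\rho^v_{BC}=\rho_{BC}$, and $F(\rho^v,\mu^v)=\E_Jf_3=\sqrt{1-p}$. In $\mu^v$ the position $v$ is never erased, so $H(A_0|B)=0$. Since $A_0$ is classical, $H(A_0|BC)\geq0$, and $\mu^v$ is a Markov chain.

Both operators in~\eqref{eq_modular} have unit $2$-norm. By~\eqref{eq_state} and~\eqref{eq_cond} their inner product is
\begin{align}
\sum_{v,c}(m\dim C)^{-\bar z}(\dim C)^{-z}\ \E_J\,P\bigl(v,x(v)\,\big|\,b(x,J)\bigr)^z=1-p+p\,m^{-z}\ .
\end{align}
Its real part is at least $1-2p$, which proves~\eqref{eq_modular}.

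The two hypotheses of Corollary~\ref{cor_nogo} now give $\Delta(\rho)\leq g(1-\sqrt{1-p})\leq g(p)$ for every $n$. The corollary follows from~\eqref{eq_main} by choosing first $r$ and then $n$ large. \qed

\section{Proof of Theorem~\ref{thm_price}}\label{sec_price}

\subsection*{Step 1: The upper bound}

This is the converse argument of~\cite{BSW15,FR15}, with a continuity estimate adapted to the fidelity. Suppose that $\tilde\rho=\cR_0(\rho_{AB})$ has $F(\rho,\tilde\rho)\geq1-\eps$. Data processing, Lemma~\ref{lem_lipschitz} and $\arccos(1-\eps)\leq\frac\pi2\sqrt\eps$ give
\begin{align}\label{eq_converse}
I(A:C|B)_\rho\leq H(A|BC)_{\tilde\rho}-H(A|BC)_\rho\leq8\sqrt\eps\log d\ .
\end{align}
By~\eqref{eq_FR}, every universal map has infidelity at most $\frac{\ln2}2I(A:C|B)_\rho\leq3\sqrt\eps\log d$. Universal maps exist by~\cite{SFR16}.

\subsection*{Step 2: The lower bound}

We let the recovery map take the missing symbol out of $B$ and conceal this by turning back a clock whose reading is uncertain. The device is that of embezzling and coherent state exchange~\cite{vDH03,LTW13}. A related distinction in classical statistics is Le Cam's between deficiency and insufficiency~\cite{LeC74}.

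Fix integers $q\geq2$ and $\ell,w\geq1$, and let $L=(\ell+1)w$. Let $X_1,\dots,X_\ell$ be independent and uniform in $\Z_q$. Independently, let $T\in\{1,\dots,L-1\}$ have the distribution $P_T(t)=\frac2L\sin^2\frac{\pi t}L$. For $y\in\Z_q$ let $\rho^y$ be the joint distribution of
\begin{align}
A=(X_1,\dots,X_\ell)\ ,\qquad B=\bigl(T,(X_j)_{j:\,jw<T}\bigr)\ ,\qquad C=\begin{cases}X_j+y&\text{if $T=jw$}\ ,\\ \perp&\text{if $w$ does not divide $T$}\ .\end{cases}
\end{align}
The marginal on $A\otimes B$ does not depend on $y$. Neither does the marginal on $B\otimes C$, since for $T=jw$ the symbol $X_j$ is uniform and independent of $B$. Moreover,
\begin{align}
\Pr[C\neq\,\perp]=\frac2L\sum_{j=1}^\ell\sin^2\frac{\pi j}{\ell+1}=\frac1w\ ,\qquad\text{so that}\qquad F(\rho^y,\rho^{y'})=1-\frac1w\quad\text{for $y\neq y'$}\ .
\end{align}

The state $\rho^y$ can be recovered as follows. If $T=1$, output anything. Otherwise replace $T$ by $T-1$. If the new reading is $jw$, remove $X_j$ from $B$ and set $C=X_j+y$. If it is not a multiple of $w$, set $C=\,\perp$. Given that the old reading is $t+1\geq2$, the output is distributed as $\rho^y$ given $T=t$. Hence
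\begin{align}\label{eq_clock}
F(A;C|B)_{\rho^y}\geq\sum_{t=1}^{L-2}\sqrt{P_T(t)P_T(t+1)}=\cos\frac\pi L\geq1-\frac{\pi^2}{2L^2}\ .
\end{align}
The choice $w=1$ with large $\ell$ proves the last statement of the theorem.

For the lower bound in~\eqref{eq_price} take $q=2$, $\ell=\lfloor\log d\rfloor$ and $w=\lceil3/(\sqrt\eps\log d)\rceil$. Then $\dim A\leq d$ and $L\geq3/\sqrt\eps$, so~\eqref{eq_clock} is at least $1-\eps$. Any channel produces the same output from $\rho^0_{AB}$ and $\rho^1_{AB}$. By Lemma~\ref{lem_fid}(d), this output has fidelity at most $\sqrt{1-1/(2w)}\leq1-1/(4w)$ with one of $\rho^0$ and $\rho^1$. It remains to note that $w\leq4/\min\{1,\sqrt\eps\log d\}$. \qed

\section{Discussion}\label{sec_discussion}

For exact Markov chains, the entropic condition and the two recovery conditions in~\eqref{eq_arrows} coincide. By~\eqref{eq_converse} they still coincide approximately if the infidelity is small compared with $1/\log^2\dim A$. For errors that do not shrink with the system they are three different conditions. A bound on the conditional mutual information thus says more about a state than that it can be recovered, even universally, and the difference cannot be removed by discarding unlikely events. Theorem~\ref{thm_overlap} identifies an additional constraint. A state with bounded conditional mutual information is almost orthogonal to every state with large $G$, and therefore to all superpositions of such states with bounded coefficient sum. Recoverability does not imply this.

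Two quantitative questions remain open. First, for states that every universal map recovers with infidelity $\eps$, the smoothed conditional mutual information can be of order $\eps\log\dim A$ by Theorem~\ref{thm_main}, and it is at most of order $\sqrt\eps\log\dim A$ by~\eqref{eq_converse}. We have not determined the correct power of $\eps$. Second, on $N$ qubits in total and for fixed $p=2^{-r}$, our lower bound grows like $N^{1/(r+1)}$. We do not know whether it can be linear in $N$ for every fixed recovery error.

\appendix
\section*{Appendices}

\section{Properties of the fidelity}

We use Uhlmann's theorem~\cite{Uhl76}, the monotonicity of the fidelity under channels and its additivity over direct sums without comment. The following facts are also standard.

\begin{lemma}\label{lem_fid}
Let $\rho$ and $\sigma$ be non-negative operators.
\begin{enumerate}[(a)]
\item The fidelity is non-decreasing in each argument. In particular, $\sigma\leq\rho$ implies $F(\rho,\sigma)\geq\tr\,\sigma$.
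\item If $Q$ is a projector with $Q\rho=\rho$, then $F(\rho,\sigma)=F(\rho,Q\sigma Q)$ and $F(\rho,\sigma)^2\leq\tr(\rho)\,\tr(Q\sigma)$.
\item If $\rho$, $\rho_1$ and $\rho_2$ have purifications with $\ket\rho=a_1\ket{\rho_1}+a_2\ket{\rho_2}$, then $F(\sigma,\rho)\leq|a_1|F(\sigma,\rho_1)+|a_2|F(\sigma,\rho_2)$.
\item For normalized states, $F(\sigma,\rho_1)+F(\sigma,\rho_2)\leq\sqrt{2+2F(\rho_1,\rho_2)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) and the equality in (b) follow from $F(\rho,\sigma)=\tr\sqrt{\rho^{1/2}\sigma\rho^{1/2}}$ and the operator monotonicity of the square root. The inequality in (b) is then H\"older's inequality. For (c), enlarge the purifying system if necessary, choose a purification of $\sigma$ with $\spr\sigma\rho=F(\sigma,\rho)$, and expand $\ket\rho$. For (d), fix a purification of $\sigma$ and choose purifications with $\spr\sigma{\rho_j}=F(\sigma,\rho_j)$. The sum of these overlaps is at most $\norm{\ket{\rho_1}+\ket{\rho_2}}\leq\sqrt{2+2F(\rho_1,\rho_2)}$.
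\end{proof}

\section{An operator form of weak monotonicity}

The next lemma is due to Lin, Kim and Hsieh~\cite{LKH23}. We include a proof since $\tau_{CD}$ is singular in our application.

\begin{lemma}\label{lem_LKH}
If $\tau_{BC}$ and $\tau_{CD}$ are states such that $\tau_{BC}$ and $\tau_D$ are invertible, then $\tau_B^{-1}\otimes\tau_{CD}\leq\tau_{BC}^{-1}\otimes\tau_D$.
\end{lemma}

\begin{proof}
The claim is equivalent to $\norm{ST}\leq1$, where $S=\tau_{BC}^{1/2}\tau_B^{-1/2}$ and $T=\tau_D^{-1/2}\tau_{CD}^{1/2}$. Let $S_{jk}$ and $T_{kl}$ be the blocks of these operators in a basis of $C$. They act on $B$ and on $D$, respectively, and so they commute. Also $\sum_{j,k}S_{jk}^\dagger S_{jk}=\tr_C(S^\dagger S)=\id_B$ and $\sum_{k,l}T_{kl}T_{kl}^\dagger=\tr_C(TT^\dagger)=\id_D$. For vectors $\psi$ and $\varphi$ with components $\psi_j,\varphi_l\in B\otimes D$, the Cauchy--Schwarz inequality gives
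\begin{align*}
|\bra\psi ST\ket\varphi|=\Bigl|\sum_{j,k,l}\spr{T_{kl}^\dagger\psi_j}{S_{jk}\varphi_l}\Bigr|\leq\Bigl(\sum_{j,k,l}\norm{T_{kl}^\dagger\psi_j}^2\Bigr)^{\frac12}\Bigl(\sum_{j,k,l}\norm{S_{jk}\varphi_l}^2\Bigr)^{\frac12}=\norm\psi\,\norm\varphi\ .&\qedhere
\end{align*}
\end{proof}

\section{Continuity of the conditional entropy}

The following estimate combines differentiation along a geodesic with a variance bound of the kind used in~\cite{DF19}. For quantum-classical states a bound of this type appears in~\cite{LKAT23}.

\begin{lemma}\label{lem_lipschitz}
If $\dim A\leq d$ with $d\geq2$, then $|H(A|B)_\rho-H(A|B)_\sigma|\leq5\log(d)\arccos F(\rho_{AB},\sigma_{AB})$.
\end{lemma}

\begin{proof}
By continuity we may assume that both states are invertible. Let $D$ be a copy of $A\otimes B$, and join purifications of maximal real overlap by a unit-speed circular arc $\ket{\psi(t)}$ of length $\arccos F$. The determinant of $\psi_D(t)$ is analytic in $t$ and not identically zero, so $\psi_D$, $\psi_{AB}$ and $\psi_B$ are invertible for all but finitely many $t$. For such $t$ put $K=\psi_B\otimes\psi_D^{-1}$. Then
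\begin{align}
\Bigl|\frac{\di}{\di t}H(A|B)\Bigr|=2\bigl|\re\bra{\dot\psi}\log K\ket\psi\bigr|\leq2\bra\psi(\log K)^2\ket\psi^{\frac12}\ .
\end{align}
As in Step 2 of Section~\ref{sec_overlap}, the marginal of $K^{1/2}\ket\psi$ on $A\otimes B$ is at most $\id_A\otimes\psi_B$. So $\bra\psi K\ket\psi\leq d$, and likewise $\bra\psi K^{-1}\ket\psi\leq d$. We have $(\log y)^2\leq(\log(y+y^{-1}+1))^2$, and the squared logarithm is concave on $[3,\infty)$. Jensen's inequality thus bounds the derivative by $2\log(2d+1)\leq5\log d$.
\end{proof}

\section{Overlapping marginals cannot be smoothed simultaneously}\label{app_smooth}

Drescher and Fawzi~\cite{DF13} conjectured that the smooth min-entropies of all marginals of a state are attained simultaneously by one nearby state, at a distance that vanishes with the smoothing parameter uniformly in the dimensions. The states of Section~\ref{sec_proofmain} contradict this for three parties. We record the argument because it takes only a few lines, and we make no claim of priority for this consequence.

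We have $\spr{\phi^1}{\phi^2}=\sqrt{1-p}$, so $\phi^1$ and $\phi^2$ are within purified distance $\sqrt p$. By Step 2 of Section~\ref{sec_proofmain},
\begin{align}
\norm{\phi^1_{AB}}=\frac1{pm^2\dim B}\qquad\text{and}\qquad\norm{\phi^2_{BC}}=\frac1{(m-1)\dim C}\ .
\end{align}
Suppose that a possibly subnormalized state $\sigma$ attains the $\sqrt p$-smooth min-entropies of $\phi^1_{AB}$ and of $\phi^1_{BC}$ up to $K$ bits. Then $\norm{\sigma_{AB}}$ and $\norm{\sigma_{BC}}$ exceed these two numbers by a factor of at most $2^K$. The marginal $\phi^3_{AB}$ has rank at most $m\dim B$, and $\phi^0_{BC}$ has rank $\dim C$. By Lemma~\ref{lem_fid}(b), both $F(\sigma,\phi^3)^2$ and $F(\sigma,\phi^0)^2$ are at most $2^K/(pm)$. Since $\sqrt p\,\ket{\phi^1}=\ket{\phi^0}-\sqrt{1-p}\,\ket{\phi^3}$, Lemma~\ref{lem_fid}(c) gives
\begin{align}
F(\sigma,\phi^1)\leq2^{1+r+(K-n)/2}\ .
\end{align}
For fixed $r$ and $K$ this tends to zero as $n\to\infty$.

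\end{document}
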